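\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\RW}{R_{WF}}
\newcommand{\RN}{R_{NF}}

\begin{document}

\title{Next Fit versus Worst Fit for cardinality constrained bin packing: \\ rational and irrational size bounds between $1/3$ and $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cardinality constrained bin packing, a bin may hold at most $k$ items, of total size at most $1$. We compare Next Fit and Worst Fit on inputs with no item larger than $\beta$, where $\frac13<\beta<\frac12$. Without the cardinality constraint, both have the asymptotic approximation ratio $\frac1{1-\beta}$. We prove that with the constraint, the two ratios are equal for all large $k$ if and only if $\beta$ is rational. For $\beta=\frac pm$ in lowest terms and $k\geq 3m$, the common value is $\frac{2m-p}{m-p}-\frac{\lfloor 5m/2\rfloor-p}{(m-p)k}$.

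For Worst Fit and any $\beta$ in this range, we obtain an upper bound from a continued fraction. For $k\geq\lceil\frac1{1-2\beta}\rceil+1$ we determine exactly when this bound is tight. It is tight for all large $k$ if $\beta$ is algebraic, and the same holds for almost every $\beta$.
\end{abstract}

\section{Introduction}
An input for {\it cardinality constrained bin packing} (CCBP) with the integer parameter $k\geq2$ is a sequence of items, each with a rational size in $[0,1]$. The items are to be distributed among as few bins as possible, where a bin is feasible if it has at most $k$ items and its {\it load}, the sum of their sizes, is at most $1$. We call a bin {\it full} if it has exactly $k$ items, whatever its load is. The problem goes back to Krause, Shen, and Schwetman \cite{KSS75}, and removing the bound on the number of items gives classic bin packing \cite{J74,JDUGG74}. This work is about two of the simplest algorithms for CCBP, and the way in which their performance depends on the largest allowed item size.

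\vspace{0.1cm}
\noindent{\bf The asymptotic ratio with bounded sizes.}
In the {\it parametric case}, all sizes lie in $[0,\beta]$ for a real number $\beta$. Let $A(I)$ and $OPT(I)$ be the numbers of bins used for an input $I$ by an algorithm $A$ and by an optimal solution. The asymptotic approximation ratio of $A$ is
$$R_A(\beta,k)=\lim_{n\to\infty}\ \sup\left\{\frac{A(I)}{OPT(I)}\ :\ OPT(I)\geq n,\ \mbox{all sizes of $I$ are at most $\beta$}\right\}.$$
No other measure is used here, so we simply call it the ratio.

\vspace{0.1cm}
\noindent{\bf Greedy algorithms and earlier work.}
Next Fit (NF) adds an item to the most recently opened bin if the result is feasible, and opens a bin for it otherwise. Worst Fit (WF) and First Fit (FF) open a bin only if no existing bin can take the item. Among the bins that can take it, WF selects one of minimum load and FF selects the oldest. For classic bin packing and $\beta\leq\frac12$, NF and WF both have the ratio $\frac1{1-\beta}$ \cite{J74}.

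For CCBP with $\beta=1$, D\'osa and Epstein \cite{DE18} found the ratio of FF, which is $2.7-\frac3k$ for $k\geq10$. Epstein \cite{E21} proved that $\RN(1,k)=3-\frac2k$ and $\RW(1,k)=3-\frac3k$. Fujiwara, Atsumi, and Yamamoto \cite{FAY25} showed that no online algorithm with one open bin improves on $3-\frac2k$.

The work closest to ours is the parametric analysis in \cite{E21}. It settles FF, whose ratio is $\frac52-\frac3k$ for every $\beta\in(\frac13,\frac12]$. For NF and WF it gives three results, which illustrate that these algorithms are harder to analyze. First, $\RN(0.4,k)=\RW(0.4,k)=\frac83-\frac{10}{3k}$ for $k\geq4$. Second, this is also the ratio of WF for $\beta\in(0.4,\frac5{12}]$ and $k=4,5$. Third, $\RW(0.41,k)\geq\frac{35}{13}-\frac{45}{13k}$ for $k\geq6$, which is a larger value. We know of no further bounds specific to these two algorithms in the range $\frac13<\beta<\frac12$.

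\vspace{0.1cm}
\noindent{\bf The question.}
The cardinality constraint separates NF from WF at $\beta=1$, but not at $\beta=0.4$. Is the equality at $0.4$ typical of nearby size bounds, at least for large $k$, or is it a property of the number $0.4$? One can ask the same about the form $A-\frac Bk$, which all the ratios above share. We answer both questions for the whole range $\frac13<\beta<\frac12$. Each of the two properties holds for all large $k$ exactly when $\beta$ is rational.

\vspace{0.1cm}
\noindent{\bf Methods.}
Our upper bounds use weight functions built from the staircase $\lceil Nx\rceil-1$. This is a known dual feasible function (see the survey \cite{CAV10}), and the new point is the choice of $N$. It comes from a Hirzebruch--Jung continued fraction, whose connection to lattice polygons is classical (see \cite{PP07}). Our inputs follow those of \cite{E21} in starting with items of size zero, continuing with pairs of sizes close to $\beta$ and $1-2\beta$, and using geometrically decreasing perturbations. We also cut some of the items in two, by McNaughton's wrap-around rule \cite{M59}. In one proof we count such pieces as edges of a connected graph, as is customary in cake cutting puzzles.

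\vspace{0.1cm}
\noindent{\bf Organization and results.}
Throughout the paper,
$$\tfrac13<\beta<\tfrac12\ ,\qquad r=1-2\beta\ ,\qquad k_0=\lceil 1/r\rceil+1\ .$$
In Section \ref{sec:wf} we define an explicit bound $U(\beta,k)$, prove that $\RW\leq U$, and characterize the values $k\geq k_0$ for which equality holds. For algebraic $\beta$, and for almost every $\beta$, only finitely many $k$ are excluded. In Section \ref{sec:nf} we find the common ratio of NF and WF for $\beta=\frac pm$ and $k\geq3m$. For irrational $\beta$ we find both ratios up to $o(1/k)$, and show that NF is strictly worse for infinitely many $k$. In general, the exact ratio of WF remains open for $k<k_0$ and for the excluded values of $k$, and that of NF remains open for irrational $\beta$ and for $k<3m$.

\section{Worst Fit}\label{sec:wf}
We first define the bound. Let $(c_{-1},N_{-1})=(1,0)$ and $(c_0,N_0)=(1,1)$, and write $e_i=c_i-2\beta N_i$, so that $e_{-1}=1$ and $e_0=r$. For $i=0,1,\ldots$, as long as $e_i>0$, let
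$$b_i=\left\lceil\frac{e_{i-1}}{e_i}\right\rceil\ ,\qquad (c_{i+1},N_{i+1})=b_i\cdot(c_i,N_i)-(c_{i-1},N_{i-1})\ .$$
This is the expansion $1/r=b_0-1/(b_1-1/(b_2-\cdots))$, and $b_0\geq4$. By induction,
\begin{equation}\label{cf}
b_i\geq2\ ,\qquad 0\leq e_{i+1}=b_ie_i-e_{i-1}<e_i\ ,\qquad c_iN_{i+1}-c_{i+1}N_i=1\ .
\end{equation}
Thus $c_i$ and $N_i$ are coprime, and no two consecutive terms $c_i$ are even. As $b_i\geq2$, the differences $e_i-e_{i+1}$ do not increase, and $N_{i+1}-N_i\geq N_1-N_0\geq3$ for $i\geq0$. If $b_i\geq3$, then $e_i<e_{i-1}/2$. For rational $\beta$ the process stops, and its last fraction $c_i/N_i$ equals $2\beta$. For irrational $\beta$ it does not stop. In this case $b_i\geq3$ infinitely often, since otherwise $e_i$ would eventually drop by a fixed amount in every step, and so $e_i\to0$.

For every $i\geq0$ such that $c_i$ is odd, define a {\it vertex} $(K_i,N_i)$, where
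$$K_i=N_i-\frac{c_i-3}2=(1-\beta)N_i+\frac{3-e_i}2\ .$$
The integers $K_i$ increase, starting from $K_0=2$. Join consecutive vertices by straight {\it edges}. If $\beta$ is rational, add a {\it ray} of slope $\frac1{1-\beta}$ starting at the last vertex. The result is the graph of a function $\nu$ on $[2,\infty)$. Equivalently, $\nu(k)=\frac{2k-3+e(k)}{2(1-\beta)}$, where $e(k)$ interpolates linearly between the values $e(K_i)=e_i$ and is constant on the ray. Our bound is
\begin{equation}\label{U}
U(\beta,k)=1+\frac{\nu(k)-1}k=\frac{2-\beta}{1-\beta}-\frac{5-2\beta-e(k)}{2(1-\beta)k}\ .
\end{equation}
Let $\beta=\frac pm$ in lowest terms. If $m$ is even, the last pair $(c_i,N_i)$ is $(p,\frac m2)$. It gives the last vertex, and $e(k)=0$ on the ray. If $m$ is odd, the last pair is $(2p,m)$. The last vertex then comes from the preceding pair, and $e(k)=\frac1m$ on the ray by (\ref{cf}).

An edge joins either the vertices of indices $i$ and $i+1$, or those of indices $i-1$ and $i+1$, where $c_i$ is even. An edge of the second kind is {\it exceptional} if
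$$b_i-2>N_i-N_{i-1}\ ,$$
and in this case the integers $k$ with $K_{i-1}<k<K_{i+1}$ are also called exceptional.

\begin{theorem}\label{thm:wf}
Let $\frac13<\beta<\frac12$. Then $\RW(\beta,k)\leq U(\beta,k)$ for every $k\geq2$. For $k\geq k_0$, equality holds if and only if $k$ is not exceptional.
\end{theorem}
\begin{proof}
We use four lemmas. Lemma \ref{l:up} is the upper bound, Lemmas \ref{l:plan} and \ref{l:plans} give the matching inputs, and Lemma \ref{l:strict} deals with exceptional values. For an integer $N\geq1$, define the weight of an item of size $x$ by $$w_N(x)=\max\{1,\lceil Nx\rceil\}\ ,$$ and let the weight of a set of items be the sum of their weights.

\begin{lemma}\label{l:up}
For every $k\geq2$ we have $\RW(\beta,k)\leq U(\beta,k)$.
\end{lemma}
\begin{proof}
We have $w_N(x)-1<Nx$ for $x>0$, and $w_N(0)-1=0$. By integrality, every feasible bin $B$ satisfies
\begin{equation}\label{off}
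\sum_{x\in B}(w_N(x)-1)\leq N-1\ ,
\end{equation}
so its weight is at most $N-1+k$. A full bin has weight at least $k$.

Let $c\geq2\beta N$ be an odd integer and let $K=N-\frac{c-3}2$. We claim that all but at most $c+1$ of the non-full bins of the output of WF have weight at least $K$. Call the first item of such a bin its {\it head}, and call the set of its other items its {\it tail}. Classify these bins by $h=\lceil2Na\rceil\in\{0,\ldots,c\}$, where $a$ is the size of the head. Consider a bin that is not the last one opened in its class. The head of a later bin of the class did not fit into it, and both heads have sizes at most $\frac h{2N}$. Hence the total size of its tail is above $1-\frac hN$, and
\begin{equation}\label{ht}
w_N(\mbox{head})\geq\lceil h/2\rceil\ ,\qquad w_N(\mbox{tail})\geq N+1-h\ .
\end{equation}
The sum is at least $N+1-\lfloor h/2\rfloor\geq N+1-\frac{c-1}2=K$, as claimed.

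The claim applies to every vertex $(K,N)$. For $\beta=\frac pm$ it also applies to points arbitrarily far along the ray, obtained by adding multiples of $(2p,m)$ to the pair $(c,N)$ of the last vertex. We can therefore write $(k,\nu(k))=\theta(K,N)+(1-\theta)(K',N')$ for two such points and some $\theta\in[0,1]$. Under the weight function $\theta w_N+(1-\theta)w_{N'}$, all but a constant number of the bins of WF have weight at least $k$, and every feasible bin has weight at most $\nu(k)-1+k=k\cdot U(\beta,k)$.
\end{proof}

The inputs for the lower bound are assembled from {\it pairs}. A pair consists of a head of size $a$ and a tail of size $1-2a$, where $\frac{1-\beta}2<a\leq\beta$. Both sizes are at least $r$, and the tail is smaller than $\beta$. A {\it block} with integer parameters $(M,P)$, where $M\geq2$, has $j=\lceil M/2\rceil$ pairs and $q=j-P$ bins. Its {\it contents} are the tails of its $j$ pairs and, if $M$ is odd, one head. This head may be taken from a pair of any block, and no head is taken twice. If all heads have size $\beta$, then the total size of the contents is
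\begin{equation}\label{nom}
(2j-M)\beta+j(1-2\beta)=q-(M\beta-P)\ .
\end{equation}
A {\it plan} is a finite non-empty collection of blocks in which the contents of every block have total size strictly below its number of bins. Let $s=1$ for a block with even $M$, and $s=\frac12$ for a block with odd $M$. The {\it value} of a plan is
$$\lambda=\frac{\sum\left((k-\frac32)M+s\right)}{\sum(M-P)}\ ,$$
where the sums are over its blocks.

\begin{lemma}\label{l:plan}
If $k\geq k_0$ and there is a plan of value $\lambda$, then both $\RW(\beta,k)$ and $\RN(\beta,k)$ are at least $1+\frac{\lambda-1}k$.
\end{lemma}
\begin{proof}
A sufficiently small decrease of the heads, with the corresponding increase of the tails, leaves a plan valid. So we assume that all heads are rational and smaller than $\beta$. Choose a rational $a^*<\beta$ larger than all of them, and a small rational $\eps>0$. Enlarge every tail by $\eps$. For every head not taken by a block, create an {\it extra pair}, with a head of size $a^*$ and a tail of size $1-2a^*+\eps$, and pack the three objects into an {\it extra bin}. If $\eps$ is small enough, then all tails are smaller than $\beta$, the contents of every block are still smaller than $q$, and every extra bin has free space at least $\delta$, for some $\delta>0$.

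To pack a block, lay its contents consecutively on the interval $[0,q]$, starting with the head if there is one, and cut at the integer points. Every unit interval becomes a bin, and every piece becomes an item. There are at most $q-1$ cuts, no head is cut, and no tail is cut twice. All objects are larger than $r$. If $n$ of them have pieces in one bin, then at least $n-2$ lie entirely in it, so $(n-2)r<1$ and $n\leq k_0\leq k$. Finally, add items of size zero until every bin, including the extra bins, is full.

The number of extra pairs is $\sum\lfloor M/2\rfloor$. Hence there are $J=\sum M$ pairs and $Q=\sum(M-P)$ bins. Let $S=\sum s$. Since $q-1=\frac M2-P-s$, the number of items of positive size is at most $2J+\sum(q-1)=\frac32J+Q-S$.

The input consists of many copies of these items, where the number of copies is divisible by $k$. The items of size zero come first, and both algorithms pack them into full bins. The pairs follow in non-decreasing order of their heads, where each head is followed by the one or two pieces of its tail. By induction, each pair gets a bin of its own. Indeed, when a head of size $a$ arrives, all non-full bins have loads of at least $1-a+\eps$, so it opens a bin. The load of this bin stays below $1-a+\eps$ until the tail is complete, so WF, like NF, puts the pieces of the tail there. Thus both algorithms use at least $J+Q-\frac1k(\frac32J+Q-S)=Q\cdot(1+\frac{\lambda-1}k)$ bins per copy, while $Q$ bins per copy suffice.
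\end{proof}

\begin{lemma}\label{l:plans}
(a) If $(k,\nu(k))$ is a vertex $(K_i,N_i)$ with $e_i>0$, or it lies on an edge that is not exceptional, then there is a plan of value $\nu(k)$.
(b) For every $k$, there are plans whose values tend to $\frac{2k-3}{2(1-\beta)}$.
(c) If $(k,\nu(k))$ lies on the ray, there are plans whose values tend to $\nu(k)$.
\end{lemma}
\begin{proof}
Heads have size $\beta$ unless we say otherwise. The value of a plan is an affine function of $k$. By the definition of $K_i$, its graph passes through the vertex of index $i$ if and only if
\begin{equation}\label{pass}
c_i\sum M-N_i\sum2P=\sum2s\ .
\end{equation}

(a) For a vertex of index $i$ with $e_i>0$, use the single block $(2(N_{i+1}-N_i),\,c_{i+1}-c_i)$. It has $M\beta-P=e_i-e_{i+1}>0$, so it is a plan by (\ref{nom}). Both sides of (\ref{pass}) equal $2$.

For an edge between the indices $i$ and $i+1$, use the single block $(N_{i+1}-N_i,\,\frac12(c_{i+1}-c_i))$. Its parameter $M$ is odd by (\ref{cf}), and it takes one of its own heads. It has $M\beta-P=\frac12(e_i-e_{i+1})>0$. Both sides of (\ref{pass}) equal $1$ at both ends of the edge.

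Now consider an edge between the indices $i-1$ and $i+1$ that is not exceptional. Use a root block $(2(N_i-N_{i-1}),\,c_i-c_{i-1})$, and $b_i-2$ blocks $(N_i,\frac12c_i)$, where $N_i$ is odd as $c_i$ is even. By (\ref{nom}), each of the latter blocks is overloaded by $e_i/2$. The root has $N_i-N_{i-1}\geq b_i-2$ pairs, so each of these blocks can take a head of the root. We give these heads the size $\beta-e_i/2-\delta$ for a small $\delta>0$, which removes the overload. Their tails grow by $e_i+2\delta$ each, and the free space of the root becomes
$$e_{i-1}-e_i-(b_i-2)(e_i+2\delta)=e_i-e_{i+1}-2(b_i-2)\delta>0\ .$$
We have $\sum M=N_{i+1}-N_{i-1}$ and $\sum2P=c_{i+1}-c_{i-1}$. Since $c_{i-1}N_{i+1}-c_{i+1}N_{i-1}=b_i$, both sides of (\ref{pass}) equal $b_i$ at both ends of the edge.

If $b_i\geq3$, we must also check that the reduced heads are larger than $\frac{1-\beta}2$ for small $\delta$, that is, $e_i<\frac{1-3r}2$. Let $c_{l+1}$ be the first even term of the sequence. Then $0\leq l<i$, and $b_l$ is odd. If $l=0$, then $b_0\geq5$, so $r<\frac14$ and $e_0<1-3r$. If $l\geq1$, then $b_l\geq3$ gives $e_l<e_{l-1}-e_l\leq e_0-e_1=1-(b_0-1)r\leq1-3r$. In both cases, $e_i<e_{i-1}/2\leq e_l/2<\frac{1-3r}2$.

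(b) Use the single block $(M,\lceil M\beta\rceil-1)$, where $M$ is even and tends to infinity.

(c) Let $\beta=\frac pm$ in lowest terms. For even $m$ the claim is (b). For odd $m$, let block $0$ have the parameters $(2,0)$, and let blocks $1,\ldots,n$ have the parameters $(m,p)$. Block $l\geq1$ takes a head of block $l-1$, whose size is set to $\beta-3^{-l}\delta$ for a small $\delta>0$. Its contents have size at most $q-3^{-l}\delta+2\cdot3^{-l-1}\delta<q$, and block $0$ has one tail and one bin. As $n$ grows, the value of this plan tends to $\frac{(k-3/2)m+1/2}{m-p}=\nu(k)$.
\end{proof}

On an exceptional edge, the root has too few heads for the construction in (a). The next lemma shows that no other input gets around this.

\begin{lemma}\label{l:strict}
If $k$ is exceptional, then $\RW(\beta,k)<U(\beta,k)$.
\end{lemma}
\begin{proof}
Let the exceptional edge join the indices $i-1$ and $i+1$. Write $c,N,K$ for the quantities of index $i-1$, write $c',N',K'$ for those of index $i+1$, and let $b=b_i\geq3$. Suppose that there are inputs with $OPT\to\infty$ and $WF/OPT\to U=U(\beta,k)$.

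We first extract a finite structure on which the proof of Lemma \ref{l:up} is tight. The {\it type} of an item of size $x$ is $(\lceil2Nx\rceil,\lceil2N'x\rceil)$, and it determines $w_N(x)$ and $w_{N'}(x)$. The {\it pattern} of a bin is the multiset of the types of its items, where the head is marked if this is a non-full bin of WF. There are finitely many patterns. Count the bins of each pattern in the optimal solution and in that of WF, divide by $OPT$, and pass to a convergent subsequence. The limiting frequencies sum to $1$ for the optimal patterns and to $U$ for the patterns of WF, and every type has the same total frequency on the two sides. Discard the patterns of frequency zero. The remaining non-full patterns of WF satisfy (\ref{ht}) for both $N$ and $N'$. There is at least one of them, since the full patterns of WF have total frequency at most $1<U$.

The total weights of the two sides are equal, and the coefficient $\theta$ in Lemma \ref{l:up} satisfies $0<\theta<1$. Hence all the bounds of that proof hold with equality, for $w_N$ and for $w_{N'}$. That is, optimal patterns have equality in (\ref{off}), items of full patterns of WF have weight $1$, and non-full patterns have equality in (\ref{ht}), with $h\in\{c-1,c\}$ and $h'\in\{c'-1,c'\}$. In fact $h=c$. To see this, note that the head satisfies $2a>\frac{c'-2}{N'}\geq\frac{c-1}N$, because $cN'-c'N=b$ and $N+N'=bN_i$ give $N(c'-2)-N'(c-1)=b(N_i-1)-3N\geq0$. Write $h'=c'-z$, where $z\in\{0,1\}$.

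The equations stating that the types balance are homogeneous and have integer coefficients, so they have a positive integer solution on the same patterns. Take that many bins of each pattern, and match the items of each type between the two sides. We get one finite set of typed items, partitioned both into optimal bins and into bins of WF.

Form a bipartite multigraph on the optimal bins and the non-full bins of WF, in which every item of a tail is an edge joining its two bins. Consider a connected component with $q$ optimal bins and $j$ bins of WF. It has $j+q-1+g$ edges for some $g\geq0$. Let $u$ be the number of heads in its optimal bins. Let $z^-$ be the sum of $z$ over the bins of these heads, and let $z^+\leq j$ be the sum of $z$ over its own bins of WF. Summing $w_N-1$ and $w_{N'}-1$ over the items of its optimal bins gives
\begin{align*}
q(N-1)&=u\cdot\tfrac{c-1}2+j(N+1-c)-(j+q-1+g)\ ,\\
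q(N'-1)&=u\cdot\tfrac{c'-1}2-z^-+j(N'+1-c')+z^+-(j+q-1+g)\ .
\end{align*}
With $M=2j-u$, $P=j-q$, and $L=2-u-2g$, these equations read
$$cM-2NP=L\ ,\qquad c'M-2N'P=L+2(z^+-z^-)\ .$$
Define the integer $X=\frac12c_iM-N_iP$. Using $(c+c',N+N')=b\cdot(c_i,N_i)$ and $cN_i-c_iN=1$, we get
$$bX=L+z^+-z^-\ ,\qquad M=N_iL-2NX\ .$$
Sum over all components. The sums of $z^+$ and of $z^-$ are equal, so $\sum M=(bN_i-2N)\sum X$. The left side is the number of non-full bins of WF, which is positive. Therefore some component has $X\geq1$. For this component,
$$2j=M+u\leq N_i(2-u)-2N+u\leq2(N_i-N)\ ,$$
and so $b\leq bX\leq2+j\leq2+N_i-N_{i-1}$. This contradicts the assumption that the edge is exceptional.
\end{proof}

Every $k$ that is not exceptional is covered by part (a) or (c) of Lemma \ref{l:plans}, so the four lemmas prove the theorem.
\end{proof}

We give two examples. For $\beta=0.41$, the fractions $c_i/N_i$ are $\frac11,\frac56,\frac{14}{17},\frac{23}{28},\frac{32}{39},\frac{41}{50}$. The vertices are $(2,1)$, $(5,6)$, $(18,28)$, and $(31,50)$, no edge is exceptional, and $k_0=7$. Therefore
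$$\RW(0.41,k)=\frac{35}{13}-\frac{45}{13k}\ \ \mbox{ for }7\leq k\leq31\ ,\qquad \RW(0.41,k)=\frac{159}{59}-\frac{209}{59k}\ \ \mbox{ for }k\geq31\ .$$
Since the upper bound also holds for $k=6$, the lower bound of \cite{E21} is tight for $6\leq k\leq31$, and for no larger $k$.

Next, let $b\geq2$ be even and let $\frac{3b-4}{8b-10}<\beta\leq\frac{3b-1}{8b-2}$. Then $b_0=4$, $b_1=b$, $k_0=5$, and the vertices of indices $1$ and $2$ are $(4,4)$ and $(\frac{5b+2}2,4b-1)$. Hence
$$\RW(\beta,k)=1+\frac3k+\frac{k-4}k\cdot\frac{8b-10}{5b-6}\qquad\mbox{for }5\leq k\leq\frac{5b+2}2\ .$$
So even for one fixed $k\geq5$, the ratio of WF as a function of $\beta$ has infinitely many steps of distinct heights.

Exceptional values do occur. For $\beta=0.399$, for instance, the first edge joins $(2,1)$ and $(64,104)$, and it is exceptional. However, they require unusually good rational approximations of $\beta$.

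\begin{theorem}\label{thm:roth}
If $\beta\in(\frac13,\frac12)$ is algebraic, then only finitely many $k$ are exceptional, and so $\RW(\beta,k)=U(\beta,k)$ for all large $k$. The same holds for Lebesgue almost every $\beta\in(\frac13,\frac12)$.
\end{theorem}
\begin{proof}
A rational $\beta$ has finitely many edges, so let $\beta$ be irrational. Consider an exceptional edge between the indices $i-1$ and $i+1$, and let $D=N_i-N_{i-1}$. By (\ref{cf}) we have $(e_{i-1}-e_i)N_i+e_iD=1$, and so $De_i<(b_i-2)e_i<e_{i-1}-e_i<1/N_i$. Thus
$$\left|2\beta-\frac{c_i}{N_i}\right|<\frac1{DN_i^2}\ ,\qquad\left|2\beta-\frac{c_i-c_{i-1}}D\right|<\frac1{DN_i}\ .$$
The first fraction (if $D\geq\sqrt{N_i}$) or the second one (otherwise) is a solution of $|2\beta-\frac xy|<y^{-5/2}$. Its error is positive and below $1/N_i$, so infinitely many exceptional edges give infinitely many solutions. Roth's theorem \cite{R55} states that for an irrational algebraic $\xi$ and any $\mu>2$, only finitely many fractions satisfy $|\xi-\frac xy|<y^{-\mu}$. For $\mu=\frac52$ this also holds for almost every $\xi$, by the Borel--Cantelli lemma, as $\sum_y y\cdot y^{-5/2}$ converges.
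\end{proof}

\section{Next Fit}\label{sec:nf}
We turn to NF, and answer the questions of the introduction.

\begin{theorem}\label{thm:nf}
Let $\frac13<\beta<\frac12$.

\noindent(a) If $\beta=\frac pm$ in lowest terms and $k\geq3m$, then
$$\RN(\beta,k)=\RW(\beta,k)=\frac{2m-p}{m-p}-\frac{\lfloor5m/2\rfloor-p}{(m-p)k}\ .$$
(b) If $\beta$ is irrational, then both ratios are $\frac{2-\beta}{1-\beta}-\frac{5-2\beta}{2(1-\beta)k}+o(\frac1k)$ as $k$ grows. For every sufficiently large $k$ that is not exceptional, and thus for infinitely many $k$,
$$\RN(\beta,k)>\RW(\beta,k)>\frac{2-\beta}{1-\beta}-\frac{5-2\beta}{2(1-\beta)k}\ .$$
Consequently, the two ratios are equal for all large $k$ if and only if $\beta$ is rational. Likewise, each of them has the form $A-\frac Bk$ for all large $k$, with $A$ and $B$ independent of $k$, if and only if $\beta$ is rational.
\end{theorem}
\begin{proof}
We need an upper bound and a lower bound for NF. A bin of NF is only tested against the first item of the next bin, so the proof of Lemma \ref{l:up} does not apply. We repair it by adding a linear term to the weights.

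\begin{lemma}\label{l:nfup}
If $(K_i,N_i)$ is a vertex and $k\geq3N_i+2$, then $\RN(\beta,k)\leq\frac{2-\beta}{1-\beta}-\frac{5-2\beta-e_i}{2(1-\beta)k}$.
\end{lemma}
\begin{proof}
We omit the index $i$. Let $n=\frac{c-1}2$, so that $K=N+1-n$. As $0\leq e\leq r<\frac13$, we have $n+\frac13<N\beta\leq n+\frac12$. Let $\alpha=\frac{k-K}{1-\beta}$. Then $N+\alpha=\frac{2k-3+e}{2(1-\beta)}\geq4N$, so $\alpha\geq3N$. We use the weight function $w(x)=w_N(x)+\alpha x$. By (\ref{off}), a feasible bin has weight at most $N+\alpha-1+k$, which is $k$ times the claimed bound.

Credit every bin of NF, except for the last one, with half the weight of its first item, the entire weight of its other items, and half the weight of the first item of the next bin. The total credit is at most the total weight, so it suffices to show that every credit is at least $k$. For a full bin this holds as all weights are at least $1$. For any other bin, let $a$ and $a'$ be the sizes of the two first items, and let $y=Na$ and $y'=Na'$. The other items of the bin have total size above $1-a-a'$. Hence the credit is at least $\varphi+\psi$, where
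$$\varphi=N+1-\lceil y+y'\rceil+\frac{\lceil y\rceil+\lceil y'\rceil}2\ ,\qquad\psi=\alpha\left(1-\frac{a+a'}2\right)\geq\alpha(1-\beta)=k-K\ .$$
If $y,y'>n$, then $\lceil y\rceil=\lceil y'\rceil=n+1$ and $\lceil y+y'\rceil=2n+1$, so $\varphi=K$. In the other cases we use $\varphi\geq N+1-\frac12(\lceil y\rceil+\lceil y'\rceil)$. If $y,y'\leq n$, this gives $\varphi\geq K$. If exactly one of them is at most $n$, it gives $\varphi\geq K-\frac12$. In this last case one of $a,a'$ is below $\beta-\frac1{3N}$, so $\psi\geq k-K+\frac\alpha{6N}\geq k-K+\frac12$.
\end{proof}

In the inputs of Lemma \ref{l:plan}, reducing a head by some amount enlarges its tail by twice that amount. Against NF, the increase can be shared by two tails. Repeating this step collects tiny amounts of free space from many bins into one place, where they make room for an overloaded block.

\begin{lemma}\label{l:nflow}
Let $k\geq k_0$, and suppose that there is a plan of value $\nu(k)$. Suppose also that there are an odd integer $M\geq3$ and an integer $P$ with $0\leq P-M\beta<\beta-r$ and $e(k)<\frac1M$. Then $\RN(\beta,k)>U(\beta,k)$.
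\end{lemma}
\begin{proof}
Let $F$ be a block with the parameters $(M,P)$, having $j$ pairs and $q$ bins. We have
$$(k-\tfrac32)M+\tfrac12-\nu(k)(M-P)=\frac{1-M\cdot e(k)}2+\nu(k)(P-M\beta)>0\ .$$
So for any $T$, the formula for the value, applied to $T$ copies of the plan together with $F$, gives a number $\lambda>\nu(k)$. This collection is not a plan, as the contents of $F$ are too large. We show that for a suitable $T$, the bound $1+\frac{\lambda-1}k$ of Lemma \ref{l:plan} holds for NF nevertheless.

Fix a rational $\Omega$ with $P-M\beta<\Omega<\beta-r$. Give all heads of $F$ a rational size $a<\beta$ so close to $\beta$ that, for all small $\eps>0$,
\begin{equation}\label{room}
1-2a+\eps+\Omega<\beta\ ,\qquad\beta-\Omega+j(1-2a+\eps)<q\ .
\end{equation}
The second inequality can be met because of (\ref{nom}). The first one implies $a-\Omega>r$. Let $F$ take one of its own heads for now, and create the extra pairs and extra bins of the entire collection as in Lemma \ref{l:plan}. The numbers $a^*>a$, $\eps$, and $\delta$ of that proof can be chosen independently of $T$. Decrease $\delta$ so that $H=\Omega/\delta$ is an integer, and let $T=2^{H+1}$. There are at least $T$ extra pairs, and they are consecutive in the input.

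For each $h=1,\ldots,H$, select $2^{H-h}$ extra pairs, where all selected pairs are at distinct even positions among the extra pairs. Reduce the head of such a pair by $h\delta$, and enlarge both its tail and the tail of the preceding pair by $h\delta$. These three objects get the {\it level} $h$, and unchanged extra heads and tails get the level $0$. No tail is changed twice, so by (\ref{room}) all sizes stay in $(r,\beta)$. The sum of a head, its tail, and the next head does not change. Thus NF still packs every pair into its own bin.

It remains to pack the items offline. The single head of level $H$ has size $a^*-\Omega$, and we give it to $F$. By (\ref{room}), $F$ can now be packed by the wrap-around rule. The head that $F$ gives up has size $a<a^*$, and we treat it as an extra head of level $0$. Every extra bin keeps the head for which it was created, and we redistribute the extra heads and tails, one of each per bin. Since the bin had free space at least $\delta$, it can hold a head of level $h$ with a tail of level at most $h+1$. For $1\leq h<H$, there are $2^{H-h}$ heads of level $h$ and equally many tails of level $h+1$, and we match them. The remaining heads have level $0$ and the remaining tails have levels $0$ and $1$, so they can be matched arbitrarily.

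The counts of pairs, bins, and items are those of Lemma \ref{l:plan}. Adding items of size zero and taking many copies, as in that proof, we get $\RN(\beta,k)\geq1+\frac{\lambda-1}k>U(\beta,k)$.
\end{proof}

We now prove (a). The last vertex $(K_i,N_i)$ has $N_i\leq m-1$ and $K_i\leq N_i+1$, and $r\geq\frac1m$ gives $k_0\leq m+1$. So for $k\geq3m$ we have $k\geq k_0$ and $k\geq3N_i+2$, and the point $(k,\nu(k))$ lies on the ray, where $e(k)=e_i$. Both ratios are at most $U(\beta,k)$ by Lemmas \ref{l:up} and \ref{l:nfup}, and at least $U(\beta,k)$ by Lemmas \ref{l:plan} and \ref{l:plans}(c). Substituting $e(k)=0$ for even $m$ and $e(k)=\frac1m$ for odd $m$ into (\ref{U}) gives the stated formula.

For (b), there are infinitely many vertices, and $e_i\to0$. The estimate up to $o(\frac1k)$ follows from Lemmas \ref{l:up} and \ref{l:nfup} in one direction, and from Lemmas \ref{l:plan} and \ref{l:plans}(b) in the other. Since $\beta$ is irrational, its odd multiples are dense modulo $1$, so we can fix an odd $M\geq3$ and an integer $P$ with $0\leq P-M\beta<\beta-r$. Let $k\geq k_0$ be a value that is not exceptional, and is so large that $e(k)<\frac1M$. All large values $K_i$ qualify. By Lemma \ref{l:plans}(a) there is a plan of value $\nu(k)$, so Lemma \ref{l:nflow} and Theorem \ref{thm:wf} give $\RN(\beta,k)>U(\beta,k)=\RW(\beta,k)$. The remaining inequality holds by (\ref{U}), as $e(k)>0$.

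Finally, suppose that $\beta$ is irrational and that one of the ratios equals $A-\frac Bk$ for all large $k$. The estimate in (b) forces $A=\frac{2-\beta}{1-\beta}$ and $B=\frac{5-2\beta}{2(1-\beta)}$, which contradicts the strict inequalities in (b).
\end{proof}

For $\beta=\frac25$, the formula in (a) is the expression $\frac83-\frac{10}{3k}$ of \cite{E21}. The condition $k\geq3m$ cannot be replaced with $k\geq k_0$. Indeed, for $\beta=0.41$ and $7\leq k\leq31$ we have $e(k)\leq0.08$, and Lemma \ref{l:nflow} with $(M,P)=(7,3)$ shows that NF is strictly worse than WF.

The theorem also shows that for both algorithms and every $\beta\in(\frac13,\frac12)$,
$$\lim_{k\to\infty}k\cdot\left(\frac{2-\beta}{1-\beta}-R(\beta,k)\right)=\frac{5-2\beta-\tau(\beta)}{2(1-\beta)}\ ,$$
where $\tau(\beta)=\frac1m$ if $\beta$ is a fraction with the odd denominator $m$ in lowest terms, and $\tau(\beta)=0$ otherwise. As a function of $\beta$, this limit is discontinuous exactly at the fractions with odd denominators.

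\begin{thebibliography}{10}

\bibitem{CAV10}
F.~Clautiaux, C.~Alves, and J.~Val\'erio de Carvalho.
\newblock A survey of dual-feasible and superadditive functions.
\newblock {\em Annals of Operations Research}, 179(1):317--342, 2010.

\bibitem{DE18}
G.~D\'osa and L.~Epstein.
\newblock The tight asymptotic approximation ratio of {First Fit} for bin packing with cardinality constraints.
\newblock {\em Journal of Computer and System Sciences}, 96:33--49, 2018.

\bibitem{E21}
L.~Epstein.
\newblock Several methods of analysis for cardinality constrained bin packing.
\newblock {\em CoRR}, abs/2107.08725, 2021.

\bibitem{FAY25}
H.~Fujiwara, R.~Atsumi, and H.~Yamamoto.
\newblock Max-min and 1-bounded space algorithms for the bin packing problem.
\newblock {\em CoRR}, abs/2508.18718, 2025.

\bibitem{J74}
D.~S. Johnson.
\newblock Fast algorithms for bin packing.
\newblock {\em Journal of Computer and System Sciences}, 8:272--314, 1974.

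\bibitem{JDUGG74}
D.~S. Johnson, A.~Demers, J.~D. Ullman, M.~R. Garey, and R.~L. Graham.
\newblock Worst-case performance bounds for simple one-dimensional packing algorithms.
\newblock {\em SIAM Journal on Computing}, 3(4):299--325, 1974.

\bibitem{KSS75}
K.~L. Krause, V.~Y. Shen, and H.~D. Schwetman.
\newblock Analysis of several task-scheduling algorithms for a model of multiprogramming computer systems.
\newblock {\em Journal of the ACM}, 22(4):522--550, 1975.

\bibitem{M59}
R.~McNaughton.
\newblock Scheduling with deadlines and loss functions.
\newblock {\em Management Science}, 6(1):1--12, 1959.

\bibitem{PP07}
P.~Popescu-Pampu.
\newblock The geometry of continued fractions and the topology of surface singularities.
\newblock {\em Advanced Studies in Pure Mathematics}, 46:119--195, 2007.

\bibitem{R55}
K.~F. Roth.
\newblock Rational approximations to algebraic numbers.
\newblock {\em Mathematika}, 2(1):1--20, 1955.

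\end{thebibliography}

\end{document}
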